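# Subtractive random forests with deleted choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-choice recommendation model of Calvillo, Devroye, and Lugosi, a user is shown $k$ topics, copied from the past after independent random delays, and takes the best one. We determine how far the consistency theorems for this model can be strengthened when an adversary deletes $d$ recommendations at every step.

Let $\ell\le k$ be the largest number of independent delays whose minimum has infinite mean, and let the preference values be independent and uniform. For aperiodic delays, the chosen topics approach the optimum almost surely if and only if $d<\min(\ell,k-\ell)$. For delays with hazard rate of order $1/n$, such as Pareto delays, they do so in probability if and only if $d<\min(\ell,\lfloor k/2\rfloor)$. No delay law that gives almost sure convergence achieves an error of order $n^{-1+(d+1)/(k-d)}$. For $d<\lfloor k/2\rfloor$, a law on the powers of two comes within a polylogarithmic factor of this bound.

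## 1 Introduction

A recommendation system that copies its suggestions from the past has to balance two needs. Long delays bring in new topics, and short delays preserve the good topics already found. Calvillo, Devroye, and Lugosi [5] showed that, with two or more suggestions per step, moderately heavy-tailed delays meet both needs: the user's choices become optimal almost surely.

This paper finds the limits of that result in two directions. The first is robustness. Suggestions may be hidden, unavailable or ignored, and we ask how many of them can be lost at each step, in the worst case. The second is speed. We ask how fast a system can converge if it has to converge almost surely.

One might expect that not even one deletion can be tolerated. Suppose that the suggestions were drawn independently from a population in which a fraction $x$ of the topics is good. After $d$ adversarial deletions, a good topic would remain with probability of order $x^{d+1}$, so for $d\ge1$ rare good topics would disappear. The subtractive model behaves differently, because a good topic can occupy an interval of time and spread from there. With suitable delays, almost half of the suggestions may be deleted.

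The answer also addresses a problem raised in [5]. With $k$ choices there are $k+1$ natural tail regimes, and the analysis in [5] treats the $k-1$ intermediate ones alike. The number of deletions that the system tolerates tells all of them apart.

### 1.1 A recommendation model with deletions

Fix integers $k\ge2$ and $0\le d\le k-1$, and put
$$a=d+1,\qquad b=k-d,\qquad\text{so that } a+b=k+1 .$$
Let $Z$ and $Z_n^{(j)}$, for $n\ge1$ and $1\le j\le k$, be i.i.d. positive integers, with
$$q_n=\mathbb P(Z=n),\qquad p_n=\mathbb P(Z\ge n).$$
Each vertex $n\ge1$ sends $k$ edges, possibly parallel, to the vertices $n-Z_n^{(j)}$. The vertices $i\le0$ are the topics, also called *leaves*. They carry distinct preference values $U_i\in[0,1]$, independent of the edges, and smaller values are better. As in [5], we consider three configurations:

- (i) $U_0<U_{-1}<U_{-2}<\cdots$;
- (ii) $U_0>U_{-1}>U_{-2}>\cdots$;
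- (iii) the $U_i$ are independent and uniform on $[0,1]$.

Set $V_i=U_i$ for $i\le 0$. For $n\ge1$, let
$$V_n=\text{the $a$-th smallest of } V_{n-Z_n^{(1)}},\dots,V_{n-Z_n^{(k)}},\tag{1.1}$$
counted with multiplicity. This is also the $b$-th largest. The topic chosen at time $n$ is the leaf $C_n$ with $U_{C_n}=V_n$. The model of [5] is the case $d=0$.

Recursion (1.1) describes the worst case over all deletions. Suppose that an adversary, who sees the whole graph and all preference values, removes at most $d$ edges out of each vertex, and that the user takes the best remaining topic. By induction, the value obtained at time $n$ is at most $V_n$. Always removing the $d$ best suggestions gives equality for every $n$.

The $k+1$ tail regimes are indexed by
$$\ell=\max\Big\{j\in\{0,\dots,k\}:\ \sum_{n\ge1}p_n^{\,j}=\infty\Big\},$$
where $j=0$ always qualifies. For $j\ge1$, the sum is the expected minimum of $j$ independent delays. The light, moderate and heavy tails of [5] correspond to $\ell=0$, $0<\ell<k$ and $\ell=k$.

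### 1.2 Related work

The one-choice model was studied by Broutin, Devroye, Lugosi, and Oliveira [3], and its two-sided version by Hammond and Sheffield [6]. It is shown in [3] that, when $Z$ has full support and infinite mean, each topic is chosen only finitely often.

The closest work is [5], which treats $d=0$. Under mild conditions on the support of $Z$, it proves that strong consistency holds exactly when $\ell<k$ in configuration (i), when $\ell>0$ in configuration (ii), and when $0<\ell<k$ in configuration (iii). For heavy tails, it proves weak consistency in configuration (iii) if the renewal sequence of $Z$ is square summable, and leaves weak consistency in configuration (i) open. It gives no rates. Its positive results follow single paths through the graph, and one deletion can cut such a path.

Choosing by rank from a random sample was studied for preferential attachment by Krapivsky and Redner [8] and by Haslegrave and Jordan [7]. Majority rules on other random dags were analyzed by Makur, Mossel, and Polyanskiy [9] and by Briend, Devroye, and Lugosi [2]. Majority rules with unbounded memory appear in Bramson and Kalikow [1]. Our adversary is that of local resilience, in the sense of Sudakov and Vu [10].

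### 1.3 Results

**Definition 1.** The system is *strongly consistent* if, almost surely, $(C_n)_{n\ge1}$ is bounded in configuration (i), $C_n\to-\infty$ in configuration (ii), and $V_n\to0$ in configuration (iii). *Weak consistency* is defined with tightness in (i), and with convergence in probability in (ii) and (iii).

For $d=0$, these are the definitions of [5] in configurations (i) and (ii). In configuration (iii), [5] expresses the goal $V_n\to0$ through the number of leaves reachable from $n$, while we use $V_n$ directly.

We call $Z$ *aperiodic* if its support has greatest common divisor $1$. We call it *regular* if, for some $\kappa\ge1$,
$$p_n/\kappa\le nq_n\le\kappa p_n\qquad\text{for all } n\ge1.\tag{1.2}$$
A regular law has $q_1>0$ and is therefore aperiodic.

**Remark 1 (Pareto tails).** Let $\alpha>0$, and suppose that $q_nn^{1+\alpha}$ lies between two positive constants for all $n$. Then $Z$ is regular and $\ell=\min(k,\lfloor1/\alpha\rfloor)$.

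#### The number of deletions

Three obstructions apply to every delay law.

**Theorem 2.** Let $Z$ be arbitrary.

1. If $d\ge\ell$, the system is not weakly consistent in configuration (ii) or (iii).
2. If $d\ge k-\ell$, it is not strongly consistent in configuration (i) or (iii).
3. If $d\ge\lfloor k/2\rfloor$, then $\mathbb EV_n\ge1/2$ for all $n$ in configuration (iii).

For strong consistency in configurations (i) and (iii), aperiodic laws meet no other obstruction.

**Theorem 3.** Let $Z$ be aperiodic. The system is strongly consistent

1. in configuration (i) if and only if $d<k-\ell$;
2. in configuration (ii) if $d<\min(\ell,\lceil k/2\rceil)$;
3. in configuration (iii) if and only if $d<\min(\ell,k-\ell)$.

The harder case is $d\ge k-\ell$. There the adversary forces a poor choice infinitely often, and the question is whether these errors spread. Our main result settles it for regular laws.

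**Theorem 4.** Let $Z$ be regular. The system is weakly consistent

1. in configuration (i) if and only if $d<\max(k-\ell,\lfloor k/2\rfloor)$;
2. in configuration (ii) if and only if $d<\min(\ell,\lceil k/2\rceil)$;
3. in configuration (iii) if and only if $d<\min(\ell,\lfloor k/2\rfloor)$.

For example, take Pareto tails in configuration (iii). A user who always takes the second best of four suggestions approaches the optimum in probability exactly when $\alpha\le1/2$, and almost surely exactly when $1/3<\alpha\le1/2$.

For $k\ge4$, the first two parts of Theorem 4 fail without regularity.

**Theorem 5.** For every $k$ there is a law with $q_1\ge q_2\ge\cdots>0$ such that $C_n\to-\infty$ almost surely in configuration (i) for every $d\ge1$, and in configuration (ii) for every $d\le k-2$.

#### The rate of convergence

The next two results concern configuration (iii). Put
$$m_n=\sum_{t=1}^np_t^{\,a}.$$
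We write $V_n=\Theta_{\mathbb P}(v_n)$ if both $V_n/v_n$ and $v_n/V_n$ are tight.

**Theorem 6.** For every $Z$, $n\ge1$ and $u\in[0,1]$, we have $\mathbb P(V_n\le u)\le\binom ka m_nu$. If the system is strongly consistent, then
$$n^{1-a/b}\,V_n\to\infty\quad\text{in probability.}$$

**Theorem 7.** Let $d<\lfloor k/2\rfloor$.

1. Let $Z$ be supported on the powers of two, with $q_{2^r}$ proportional to $2^{-r/b}/(r+1)$ for $r\ge0$. Then the system is strongly consistent and
$$V_n=\Theta_{\mathbb P}\big(n^{-(1-a/b)}(\log n)^a\big).$$
2. If $Z$ is regular and $d<\ell$, then $V_n=\Theta_{\mathbb P}(m_n^{-1/a})$.

Thus, for $d<\lfloor k/2\rfloor$, the best exponent compatible with strong consistency is exactly $1-a/b$. For the two-choice model of [5] it is $1/2$.

Pareto tails with $\alpha<1/a$ have exponent $1/a-\alpha$, and strong consistency requires $\alpha>1/b$. The exponents of strongly consistent Pareto laws therefore stay below $(1-a/b)/a$. When $d\ge1$, they miss the optimum by a factor of $d+1$.

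### 1.4 Summary

For regular $Z$, the system is consistent if and only if $d$ is smaller than the entry in the table. The starred entries are exact for every aperiodic $Z$.

| | Strong consistency | Weak consistency |
|---|---|---|
| (i) | $k-\ell$ $(*)$ | $\max(k-\ell,\lfloor k/2\rfloor)$ |
| (ii) | $\min(\ell,\lceil k/2\rceil)$ | $\min(\ell,\lceil k/2\rceil)$ |
| (iii) | $\min(\ell,k-\ell)$ $(*)$ | $\min(\ell,\lfloor k/2\rfloor)$ |

Section 2 reduces the model to two colours and proves Theorem 2. Section 3 shows how long intervals of good choices arise. Section 4 contains the main argument, which shows that such intervals are stable under regular tails, however heavy. Section 5 treats extinction and completes the proofs of Theorems 3, 4 and 5. The rates are derived in Section 6.

## 2 Good and bad vertices

In terms of $a$ and $b$, the conditions above read
$$d<\ell\iff\sum_n p_n^a=\infty,\qquad d<k-\ell\iff\sum_n p_n^b<\infty,$$
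$$d<\lfloor k/2\rfloor\iff a<b,\qquad d<\lceil k/2\rceil\iff a\le b .$$
Reversing the order of preference exchanges $a$ and $b$. In particular, the sequence $(C_n)$ in configuration (ii) with parameters $(a,b)$ equals the sequence $(C_n)$ in configuration (i) with parameters $(b,a)$. We refer to this as *reversal*.

Given a set $\Gamma$ of leaves, call its elements *good* and the other leaves *bad*. A vertex $n\ge1$ is good if at least $a$ of its edges end at good vertices. Otherwise at least $b$ of them end at bad vertices, and $n$ is bad. If $\Gamma=\{i:U_i\le u\}$, then $n$ is good exactly when $V_n\le u$.

The set of good vertices increases with $\Gamma$. Let $\mathcal F_t$ be generated by the edges out of $1,\dots,t$. For fixed $\Gamma$ and given $\mathcal F_t$, the colours after $t$ follow a shifted copy of the process, in which the vertices up to $t$ act as leaves. The same holds at stopping times.

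Define
$$g_t=\sum_{i\in\Gamma}q_{t-i},\qquad w_t=p_t-g_t,\qquad S_n=\sum_{t=1}^ng_t^a .$$
An edge out of $t$ ends at a good leaf with probability $g_t$, and at a bad leaf with probability $w_t$. The first good positive vertex must have $a$ edges into $\Gamma$. Hence, for fixed $\Gamma$,
$$\mathbb P(\text{one of }1,\dots,n\text{ is good})\le\binom kaS_n.\tag{2.1}$$

**Lemma 8.** Let each leaf belong to $\Gamma$ independently with probability $u$, and put $\psi_n(u)=\mathbb ES_n$. Then
$$u^am_n\le\psi_n(u)\le u\,m_n,\qquad \operatorname{Var}S_n\le a^2\psi_n(u).$$
If $u>0$ and $\sum p_n^a=\infty$, then $S_n\to\infty$ almost surely.

*Proof.* We have $\mathbb Eg_t=up_t$ and $g_t\le p_t$. Jensen's inequality and the bound $g_t^a\le g_tp_t^{a-1}$ give the first claim.

Next, write $S_n$ as a sum over pairs $(t,I)$, where $t\le n$ and $I=(i_1,\dots,i_a)$ is a tuple of leaves. The term of $(t,I)$ is the weight $\prod_jq_{t-i_j}$ times the indicator that all entries of $I$ lie in $\Gamma$. Two indicators are independent unless their tuples share a leaf, and their covariance is always at most the mean of the first.

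The pairs whose tuple contains a given leaf $i$ have total weight at most $a\sum_tq_{t-i}\le a$. So the pairs that share a leaf with a given tuple have total weight at most $a^2$. This proves the variance bound. The last claim follows from Chebyshev's inequality, since $S_n$ is nondecreasing. ∎

The first two parts of the next proof adapt the Borel–Cantelli arguments of [5].

*Proof of Theorem 2.* (1) Here $\sum p_n^a<\infty$, so almost surely only finitely many positive vertices have $a$ or more edges to leaves. Let $F$ be the finite set of leaves adjacent to these vertices, and let $u=\min_{i\in F}U_i$. The first $n\ge1$ with $V_n<u$ would have $a$ edges to leaves outside $F$, which is impossible. Thus $V_n\ge u$ for all $n\ge1$. This excludes weak consistency in (ii) and (iii).

(2) Here $\sum p_n^b=\infty$, and so $\sum p_{2n}^b=\infty$. Almost surely, infinitely many $n$ have $b$ delays of length at least $2n$. In configuration (i), these satisfy $C_n\le-n$.

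In configuration (iii), take $\Gamma=\{i:U_i\le1/2\}$. Lemma 8, with the colours exchanged, gives $\sum w_t^b=\infty$ almost surely. By the second Borel–Cantelli lemma, applied given $\Gamma$, infinitely many $t$ have $b$ edges to bad leaves. These satisfy $V_t>1/2$.

(3) Here $a\ge b$. Define $V_n'$ by (1.1) with $b$ in place of $a$. By induction, $V_n'\le V_n$. Replacing each $U_i$ by $1-U_i$ shows that $V'_n$ has the law of $1-V_n$. Hence $\mathbb EV_n\ge1/2$. ∎

## 3 Good blocks

For the process started from $\Gamma=\{-M+1,\dots,0\}$, let
$$\beta_M=\sup_{n\ge1}\mathbb P(n\text{ is bad}),\qquad\beta_M^*=\mathbb P(\text{some }n\ge1\text{ is bad}).$$
In configuration (i), the vertex $n$ is bad for this $\Gamma$ exactly when $C_n\le-M$. So weak consistency in (i) means $\beta_M\to0$, and strong consistency means $\beta_M^*\to0$. By (2.1), with the colours exchanged,
$$\beta_M\le\beta_M^*\le\binom kb\sum_{n>M}p_n^b.\tag{3.1}$$

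To use these quantities in configuration (iii), we first have to create a good block.

**Lemma 9.** Let $Z$ be aperiodic and $M\ge1$. There are $N\ge M$, $c>0$ and events $E_t$ of probability $c$, depending only on the edges out of $t+1,\dots,t+N$, such that on $E_t$ the vertices $t+N-M+1,\dots,t+N$ all have the colour of $t$.

*Proof.* The additive semigroup $H$ generated by the support of $Z$ contains all large integers. Choose $N$ with $\{N-M+1,\dots,N\}\subset H$. For each $j\in H$ with $j\le N$, choose $z(j)$ in the support such that $j-z(j)\in H\cup\{0\}$. Let $E_t$ be the event that, for each such $j$, all delays of $t+j$ equal $z(j)$. By induction on $j$, each of these vertices has the colour of $t$. ∎

Let $\tau_M$ be the first $t\ge1$ such that $t-M+1,\dots,t$ are all good.

**Lemma 10.** Let $Z$ be aperiodic. For all $M\ge1$ and $\epsilon>0$ there is an $x$ such that $\mathbb P(\tau_M>n)\le\epsilon$ for every fixed $\Gamma$ and every $n$ with $S_n\ge x$.

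*Proof.* Call $t\ge1$ a *seed* if its first $a$ edges end in $\Gamma$. Seeds are good, and they occur independently with probabilities $g_t^a$. Let $\sigma_1$ be the first seed, and let $\sigma_{i+1}$ be the first seed larger than $\sigma_i+N$.

When $\sigma_i<\infty$, the event $E_{\sigma_i}$ has conditional probability $c$ given $\mathcal F_{\sigma_i}$, and it is decided before time $\sigma_{i+1}$. If it occurs, then $\tau_M\le\sigma_i+N$. If $[1,n]$ contains more than $J(N+1)$ seeds, then $\sigma_{J+1}\le n$. The number of seeds in $[1,n]$ has mean $S_n$ and variance at most $S_n$. Therefore, when $S_n\ge2J(N+1)$,
$$\mathbb P(\tau_M>n)\le(1-c)^J+4/S_n .$$
Choose $J$ large, and then $x$. ∎

**Corollary 11.** Let $Z$ be aperiodic and suppose that $\beta_M\to0$. In configuration (iii), for each $\epsilon>0$ there is an $x$ such that $\mathbb P(V_n>u)\le\epsilon$ whenever $\psi_n(u)\ge x$.

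*Proof.* Condition on $\Gamma=\{i:U_i\le u\}$. By monotonicity and the Markov property at $\tau_M$,
$$\mathbb P(n\text{ is bad}\mid\Gamma)\le\mathbb P(\tau_M>n\mid\Gamma)+\beta_M .$$
Choose $M$ with $\beta_M\le\epsilon/3$. If $\psi_n(u)$ is large, Lemma 10 bounds the first term by $\epsilon/3$ on the event $S_n\ge\psi_n(u)/2$. By Lemma 8, this event fails with probability at most $4a^2/\psi_n(u)$. ∎

*Proof of Theorem 3, parts 1 and 3.* The conditions are necessary by Theorem 2. If $\sum p_n^b<\infty$, then $\beta_M^*\to0$ by (3.1), which proves part 1.

Assume also that $\sum p_n^a=\infty$. Fix $u\in(0,1)$ and let $\Gamma=\{i:U_i\le u\}$. By Lemmas 8 and 10, every $\tau_M$ is almost surely finite. So the probability of infinitely many bad positive vertices is at most $\beta_M^*$ for each $M$, and it is therefore zero. Thus $\limsup V_n\le u$ almost surely, for every $u>0$. ∎

## 4 Stability under heavy tails

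When $\sum p_n^b=\infty$, the bound (3.1) is useless, and a good block is followed by infinitely many bad vertices. We show that they remain rare.

**Proposition 12.** If $Z$ is regular and $a<b$, then $\beta_M=O(M^{-\gamma})$, where $\gamma=1/(4\kappa)$.

### 4.1 Disjoint copies of the bad set

This subsection assumes $a<b$ and nothing about $Z$. We couple many copies of the process so that no positive vertex is bad in two of them. The idea is related to the random-partition proof that an intersecting family has $(1/J)$-biased measure at most $1/J$.

The coupling rests on a comparison with majority voting. Define
$$f(x)=\mathbb P(\mathrm{Bin}(k,x)\ge b),\qquad h(x)=\mathbb P(\mathrm{Bin}(2a-1,x)\ge a).$$

**Lemma 13.** There is a constant $K=K(a,b)$ such that, for all $x\in[0,1]$ and all $g,w\ge0$ with $g+w\le1$,
$$f\big((1-g-w)x+w\big)\le(1-g^a)\,h(x)+Kw^b .$$

*Proof.* Put $D=2^{b-1}b\binom kb$ and $K=D^b$. We may assume that $w\le1/D$, since otherwise $Kw^b>1$. Let $z=(1-g)x$. The argument of $f$ equals $z+w(1-x)$, which is at most $z+w(1-z)$.

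We have $f'(y)=b\binom kby^{b-1}(1-y)^{a-1}$. Using $b-1\ge a$ in the last step,
$$\begin{aligned}f(z+w(1-z))-f(z)&\le b\binom kb\,w\,(z+w)^{b-1}(1-z)^a\\&\le Dw\,(z^{b-1}+w^{b-1})(1-z)^a\\&\le z^a(1-z)^a+Kw^b.\end{aligned}\tag{4.1}$$

Now consider $k\ge2a$ independent trials with success probability $z$. If at least $b$ succeed, then at most $a-1$ fail, and so at least $a$ of the first $2a-1$ succeed. When the first $a$ trials succeed and the next $a$ fail, the latter event occurs and the former does not. Hence
$$f(z)+z^a(1-z)^a\le h(z).\tag{4.2}$$

Finally, take $2a-1$ trials with success probability $x$, and cancel each success independently with probability $g$. Given at least $a$ successes, the first $a$ of them are all cancelled with probability $g^a$. In that case at most $a-1$ remain. Thus
$$h(z)\le(1-g^a)h(x).\tag{4.3}$$
The lemma follows from (4.1), (4.2) and (4.3). ∎

**Lemma 14.** Fix $\Gamma$, $n\ge1$ and $\eta>0$. If $w_s^b\le\eta\,g_s^a$ for all $1\le s\le n$, then
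$$\mathbb P(n\text{ is bad})\le2K\eta .$$

*Proof.* We may assume that $K\eta\le1$. Put $J=\lfloor1/(K\eta)\rfloor\ge1/(2K\eta)$. We construct disjoint random sets $B_1,\dots,B_J\subset\{1,\dots,n\}$, each distributed as the set of bad vertices in $[1,n]$.

Suppose that the sets have been constructed up to $s-1$, and let
$$y_j=\sum_{i\in B_j,\ i<s}q_{s-i}.$$
The set $B_j$ has the correct law if, at each step, it receives $s$ with conditional probability $f(y_j+w_s)$ given the past of all the sets.

By disjointness, $\sum_jy_j\le1-p_s$. So we may write $y_j=(1-g_s-w_s)x_j$, with $x_j\ge0$ and $\sum_jx_j\le1$. Throw $2a-1$ balls independently, each landing in urn $j$ with probability $x_j$. At most one urn receives $a$ or more balls, and therefore $\sum_jh(x_j)\le1$. Lemma 13 now gives
$$\sum_{j=1}^Jf(y_j+w_s)\le1-g_s^a+JKw_s^b\le1 .$$
Hence $s$ can be assigned to at most one of the sets, with the required probabilities.

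At the end, the $J$ events $\{n\in B_j\}$ are disjoint, and each has probability $\mathbb P(n\text{ is bad})$. This probability is thus at most $1/J$. ∎

### 4.2 From one scale to the next

Assume now that $Z$ is regular and $a<b$. By (1.2), $p_{i+1}\le p_i\,e^{-1/(\kappa i)}$. It follows that
$$p_t\le t^{-1/\kappa}\le t^{-2\gamma},\qquad p_{s+t}\le e^{-1/(3\kappa)}p_s\quad\text{for }1\le s\le2t.\tag{4.4}$$

In this subsection we shift the indices by $M$. The vertices $1,\dots,M$ are good, all earlier vertices are bad, and the colouring rule applies from $M+1$ on. We take $M$ so large that $\kappa^2M^{-\gamma}\le1/2$.

Call a time $t\ge M$ *clean* if, for every $1\le r\le t$, the interval $(t-r,t]$ contains at most $t^{-\gamma}r$ bad vertices. The time $M$ is clean.

**Lemma 15.** There is a constant $K_1$, depending only on $k$ and $\kappa$, such that on the event that $t$ is clean,
$$\mathbb P(n\text{ is bad}\mid\mathcal F_t)\le K_1t^{-2\gamma}\qquad\text{for }t<n\le3t,\tag{4.5}$$
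$$\mathbb P\big((2t,3t]\text{ contains no clean time}\mid\mathcal F_t\big)\le8K_1t^{-\gamma}.\tag{4.6}$$

*Proof.* Put $\lambda=t^{-\gamma}$ and regard the vertices up to $t$ as leaves. An edge out of $t+s$ ends at a bad leaf with probability
$$w_s=\sum_{i=0}^{t-1}q_{s+i}\mathbb 1_{\{t-i\text{ is bad}\}}+p_{s+t}.$$
We have $q_{s+i}\le\kappa p_{s+i}/(s+i)$, and this bound is nonincreasing in $i$. Since $t$ is clean, the first $r$ indicators add up to at most $\lambda r$. Summation by parts and (1.2) give
$$w_s\le\kappa\lambda\sum_{i=0}^{t-1}\frac{p_{s+i}}{s+i}+p_{s+t}\le\kappa^2\lambda\,(p_s-p_{s+t})+p_{s+t}.$$
For $s\le2t$, this and (4.4) imply
$$g_s=p_s-w_s\ge\tfrac12(p_s-p_{s+t})\ge\tfrac12\big(1-e^{-1/(3\kappa)}\big)p_s .$$
Since $b\ge a+1\ge2$ and $p_t\le\lambda^2$, we also have
$$w_s^b\le2^b\big((\kappa^2\lambda p_s)^b+p_{s+t}^b\big)\le2^b\big(\kappa^{2b}\lambda^2+p_t\big)p_s^a\le2^b(\kappa^{2b}+1)\lambda^2p_s^a .$$
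So Lemma 14 applies for $s\le 2t$, with $\eta$ a constant multiple of $\lambda^2$. This proves (4.5).

By (4.5) and Markov's inequality, with conditional probability at least $1-8K_1\lambda$, the interval $(t,3t]$ contains fewer than $\lambda t/4$ bad vertices. On this event we find a clean time as in Riesz's rising sun lemma. Let $t'$ maximize
$$\Phi(v)=\tfrac\lambda4(v-t)-\#\{\text{bad vertices in }(t,v]\}$$
over the integers $t\le v\le3t$. We have $\Phi(3t)>\lambda t/4\ge\Phi(v)$ for all $v\le2t$, and so $t'>2t$.

If $r\le t'-t$, the inequality $\Phi(t')\ge\Phi(t'-r)$ shows that $(t'-r,t']$ contains at most $\lambda r/4$ bad vertices.

If $t'-t<r\le t'$, split $(t'-r,t']$ at $t$. The right part contains at most $\lambda r/4$ bad vertices. The left part has length at most $t<t'-t$, hence at most $r/2$. As $t$ is clean, it contains at most $\lambda r/2$ bad vertices.

In both cases the count is at most $\frac34\lambda r$. Since $\gamma\le1/4$ and $3^{-1/4}>3/4$, we have $\frac34\lambda\le(3t)^{-\gamma}\le(t')^{-\gamma}$. Thus $t'$ is clean, which proves (4.6). ∎

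*Proof of Proposition 12.* Let $t_0=M$. Let $t_{i+1}$ be the first clean time in $(2t_i,3t_i]$, and set $t_{i+1}=\infty$ if there is none or if $t_i=\infty$. These are stopping times, and $t_i\ge2^iM$.

Fix $n>M$. There is always an $i$ with $t_i<\infty$ such that either $t_{i+1}=\infty$ or $t_i<n\le3t_i$. Applying Lemma 15 at each finite $t_i$, we obtain
$$\mathbb P(n\text{ is bad})\le\sum_{i\ge0}\Big(8K_1(2^iM)^{-\gamma}+K_1(2^iM)^{-2\gamma}\Big)=O(M^{-\gamma}),$$
uniformly in $n$. ∎

## 5 Extinction

### 5.1 Aperiodic delays

A long good block is stable if $\sum p_n^b<\infty$ and, for regular laws, if $a<b$. In the remaining case it dies out.

**Proposition 16.** Let $Z$ be aperiodic, $a\ge b$ and $\sum p_n^b=\infty$. If $\Gamma$ is finite, then almost surely only finitely many vertices are good.

The proof uses the counting argument of Burton and Keane [4]. Merging two infinite sets by a local change is also a step in the one-choice extinction theorem of [3].

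*Proof.* A good positive vertex has at most $b-1$ edges to bad vertices. So at least $b$ of its first $2b-1\le k$ edges end at good vertices. By monotonicity, it suffices to treat the majority rule $k=2b-1$, $a=b$, where we now allow $k=1$.

Give independent edges to all vertices of $\mathbb Z$. Let $A_t$ be the set of good vertices obtained when $t$ is declared good and all earlier vertices are declared bad. It depends only on the edges out of vertices larger than $t$.

Let $t<s$. If $s\in A_t$, then $A_s\subset A_t$ by monotonicity. If $s\notin A_t$, then $A_s\cap A_t=\emptyset$, because the first common element would need $2b>k$ edges. Thus any two of these sets are nested or disjoint.

*Step 1: forks have probability zero.* Call a finite interval $I$ with left endpoint $t$ a *fork* if there are $s,s'\in I$ such that $A_s$ and $A_{s'}$ are infinite, disjoint and contained in $A_t$. Divide $[1,n]$ into intervals of a fixed length $L$, where $L$ divides $n$.

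The infinite sets $A_s$ with $1\le s\le n$ form a forest under inclusion. In a fork $I$, the smallest member of the forest that contains both $A_s$ and $A_{s'}$ has at least two children. Its index lies between $t$ and $s$, hence in $I$. A finite forest has at least as many childless nodes as nodes with two or more children. So the number of forks in the partition is at most the number of childless nodes.

The childless nodes are disjoint infinite sets. In each of them, the first element larger than $n$ has an edge into $[1,n]$. The expected number of edges from $(n,\infty)$ into $[1,n]$ is $k\sum_{i=1}^np_i=o(n)$. By stationarity,
$$\frac nL\,\mathbb P([1,L]\text{ is a fork})=o(n),$$
and the probability is zero.

*Step 2: the sets $A_t$ are finite.* Suppose that $\theta=\mathbb P(|A_0|=\infty)>0$. Let $G$ be the event that some $s\ge1$ has at least $b$ edges to negative vertices and satisfies $|A_s|=\infty$.

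Since $\sum_sp_{s+1}^b=\infty$, after any time $n$ there is almost surely a first vertex $s$ with at least $b$ edges to negative vertices. This is a stopping time, and $A_s$ is infinite with conditional probability $\theta$. Thus $\mathbb P(G\mid\mathcal F_n)\ge\theta$ for all $n$, and Lévy's zero–one law gives $\mathbb P(G)=1$.

Consequently, there are fixed $s,M\ge1$ for which the following event has positive probability: $A_0$ and $A_s$ are infinite, and $s$ has at least $b$ edges into $\{-M+1,\dots,-1\}$. On this event $s\notin A_0$, so the two sets are disjoint.

This event depends only on edges out of positive vertices. It is therefore independent of the event $E_{-N}$ of Lemma 9, on which $\{-M+1,\dots,0\}\subset A_{-N}$. When both occur, $A_{-N}$ contains $0$ and $s$, and $[-N,s]$ is a fork. This contradicts Step 1, so $\theta=0$.

*Step 3: finite sets of good leaves.* Choose $M$ with $\Gamma\subset\{-M+1,\dots,0\}$, and take $N$ from Lemma 9. On $E_{-N}$, all good vertices of the process started from $\Gamma$ lie in $A_{-N}$, which is almost surely finite. The event $E_{-N}$ has positive probability and is independent of that process. The proposition follows. ∎

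*Proof of Theorem 3, part 2.* By Proposition 16, $C_n\to-\infty$ almost surely in configuration (i) whenever $b\le\min(a,\ell)$. By reversal, the same holds in configuration (ii) whenever $a\le\min(b,\ell)$. This is the stated condition. ∎

*Proof of Theorem 4.* Consider configuration (i). If $b>\min(a,\ell)$, then $\beta_M\to0$ by (3.1) or by Proposition 12, and $(C_n)$ is tight. If $b\le\min(a,\ell)$, then $C_n\to-\infty$ almost surely by Proposition 16. This dichotomy proves part 1 and, by reversal, part 2.

The condition in part 3 is necessary by Theorem 2. If it holds, then $\beta_M\to0$ by Proposition 12, and $\psi_n(u)\ge u^am_n\to\infty$ for every $u\in(0,1)$. Corollary 11 gives $\mathbb P(V_n>u)\to0$. ∎

### 5.2 An irregular law

*Proof of Theorem 5.* By monotonicity and reversal, it suffices to find a law for which, with $a=2$, every finite $\Gamma$ almost surely produces finitely many good vertices.

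Each edge independently picks a *level* $r\ge1$ with probability $2^{-r}$, and then a length uniformly from $\{1,\dots,N_r\}$. For any sequence $1=N_1<N_2<\cdots$, the resulting $q_n$ are positive and nonincreasing. We choose the sequence inductively.

Given $N_1,\dots,N_r$, start from $\Gamma=\{-r,\dots,0\}$ and consider the *truncated* process, in which edges of level above $r$ are treated as ending at bad vertices. Its law depends only on $N_1,\dots,N_r$. Almost surely, there are $N_r$ consecutive positive vertices all of whose edges have level above $r$. These vertices and all later ones are bad. So there is a finite interval $I$ that contains all good vertices of the truncated process with probability at least $1-1/r$. Choose $N_{r+1}>\max(N_r,r|I|^2)$.

Suppose that $I$ contains these vertices and that the true process differs from the truncated one. The first vertex at which they differ has two edges into $I$, at least one of them of level above $r$. The expected number of vertices with this property is at most
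$$k^2\,\frac{|I|}{N_{r+1}}\sum_{n\ge1}\mathbb P(n-Z\in I)\le\frac{k^2|I|^2}{N_{r+1}}\le\frac{k^2}r .$$
Hence any $\Gamma\subset\{-r,\dots,0\}$ produces infinitely many good vertices with probability at most $(1+k^2)/r$. Let $r\to\infty$. ∎

## 6 Rates of convergence

Averaging (2.1) over $\Gamma=\{i:U_i\le u\}$ gives
$$\mathbb P(V_n\le u)\le\binom ka\psi_n(u).\tag{6.1}$$
Under its hypotheses, Corollary 11 is a converse. It remains to estimate $\psi_n$.

*Proof of Theorem 6.* The first claim follows from (6.1) and Lemma 8. If the system is strongly consistent, Theorem 2 gives $a<b$ and $\sum p_n^b<\infty$. Since $p_n$ is nonincreasing, $p_n=o(n^{-1/b})$, and hence $m_n=o(n^{1-a/b})$. Thus $\mathbb P(V_n\le xn^{-(1-a/b)})\to0$ for each $x>0$. ∎

*Proof of Theorem 7.* (1) Here $p_n$ is of order $n^{-1/b}/\log(n+1)$. As $b>a\ge1$, we have $\sum p_n^b<\infty$, and $m_n$ is of order $n^{1-a/b}(\log n)^{-a}$, which tends to infinity. Since $q_1>0$, Theorem 3 gives strong consistency, and (3.1) gives $\beta_M\to0$.

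Given $t$, let $2^r$ be the smallest power of two that is at least $t$. Then $q_{2^r}\ge(1-2^{-1/b})p_t$, and the leaf $t-2^r$ is good with probability $u$. Together with Lemma 8, this yields
$$(1-2^{-1/b})^a\,u\,m_n\le\psi_n(u)\le u\,m_n .$$
By (6.1) and Corollary 11, $V_n=\Theta_{\mathbb P}(1/m_n)$.

(2) The quantity $\mathbb Eg_t^a$ is the probability that the first $a$ edges of $t$ end at good leaves. Separating the case in which these leaves are distinct from the case in which two coincide, we get
$$\mathbb Eg_t^a\le u^ap_t^a+u\binom a2\sum_{i\ge t}q_i^2 .$$
By (1.2), $\sum_{t\ge1}\sum_{i\ge t}q_i^2=\sum_iiq_i^2\le\kappa$. Therefore
$$u^am_n\le\psi_n(u)\le u^am_n+\kappa a^2u .$$
We have $m_n\to\infty$, and $\beta_M\to0$ by Proposition 12. Take $u=xm_n^{-1/a}$, and apply (6.1) for small $x$ and Corollary 11 for large $x$. ∎

The proof explains the advantage of the sparse law. To get past the adversary, a good topic needs $d+1$ good suggestions at the same step. Under a regular law, long edges out of one vertex almost always reach different leaves, all of which must be good. On the powers of two, they reach the same leaf with probability bounded away from zero.

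## 7 Conclusion

For regular delays, the table of Section 1.4 gives the exact number of deletions that each form of consistency withstands. In configuration (iii), strong consistency is most robust in the middle regime $\ell=\lfloor k/2\rfloor$, where it survives $\lfloor k/2\rfloor-1$ deletions per step. No delay law withstands more, even in the weak sense.

### Open problems

Theorem 5 shows that parts 1 and 2 of Theorem 4 need some regularity. We do not know whether part 3 does when $d\ge1$. The remaining case is that of irregular laws with $2\le a<b\le\ell$.

A second question concerns the median rule $a=b\ge2$, with aperiodic delays and $\ell\ge a$. Proposition 16 shows that no finite set of topics can hold its ground when all other topics lie on one side of it. In configuration (iii) this does not exclude the survival of a topic of intermediate value. Does $V_n$ converge to $1/2$ in probability?
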